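\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\X{\mathcal{X}}
\def\Rh{\hat{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Optimal Discovery with Probabilistic Expert Advice:\\ A Short Proof of the Waiting Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Ernst and Garivier showed that their Good-UCB algorithm brings the missing mass of every expert below any given level almost as fast as an omniscient oracle. We give a short and self-contained proof of this theorem. The concentration theorems behind the original argument are replaced by a bound on the Laplace transform of a random variable with three values, and the rest is a direct count of the requests. We recover the original statement with all its constants, and slightly improve two of them.
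\end{abstract}

\section{Introduction}
This note is about the following search problem. A learner wants to collect the elements of a set $A$ of interesting items. It has $K$ experts at its disposal, each of which answers a request with a fresh sample from its own unknown distribution. An expert becomes less useful as its interesting items are collected, and the learner has to decide, round after round, which one to ask.

\subsection{Motivation}
The problem was introduced by \citet{BEG13} in connection with the security of power systems. Their algorithm, Good-UCB, combines the missing mass estimator of \citet{Good53} with the upper confidence bounds of \citet{ACF02}. Their main result (Theorem~2 in their paper) compares its waiting time with that of an oracle which knows all the samples in advance.

Much of the difficulty of that result lies in the confidence interval for the missing mass, which is assembled from three estimates. The bias of the estimator is computed, its fluctuations are bounded with the inequality of \citet{McD89}, and the fluctuations of the missing mass are bounded with two theorems of \citet{MO03}. The last step is the delicate one, since changing a single sample can change the missing mass by a constant. It was simplified by \citet{BK13}, whose proof relies on negative association, on the inequality of \citet{KS98}, and on a separate study of each tail. The same three-step plan is followed by \citet{LCCM17} for a variant of Good-UCB, and more recently by \citet{FKRTT26} for the missing mass of a subset. Our purpose is to show that the theorem needs none of the three steps.

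\subsection{Setting and Notation}
Let $\X$ be a countable set, $A\subset\X$, and let $P_1,\dots,P_K$ be probability distributions on $\X$. The $n$-th answer of expert $i$ is a random variable $X_{i,n}$ with law $P_i$, and all answers are independent. We write $I_t$ for the expert requested in round $t$, and $n_{i,t}$ for the number of requests to expert $i$ in rounds $1,\dots,t$. As in the original theorem, we assume that no interesting item is shared:
\begin{enumerate}
\item[(i)] the sets $A\cap\supp(P_i)$, $1\le i\le K$, are pairwise disjoint.
\end{enumerate}
After $n\ge 0$ requests to expert $i$, the probability that its next answer is a new interesting item is then the \emph{missing mass}
\[
R_{i,n}=P_i\big(A\setminus\{X_{i,1},\dots,X_{i,n}\}\big),
\]
which is nonincreasing in $n$. The \emph{waiting time} of a strategy at level $\lambda$ is
\[
T(\lambda)=\inf\big\{t\ge1 : R_{i,n_{i,t}}\le\lambda \text{ for all } i\big\},
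\]
and the number of requests that the omniscient oracle needs to reach this level is
\[
T^*(\lambda)=\sum_{i=1}^K T_i^*(\lambda),\qquad T_i^*(\lambda)=\inf\{n\ge0 : R_{i,n}\le\lambda\}.
\]
Here $\inf\emptyset=+\infty$, so that $T^*(\lambda)=+\infty$ for $\lambda<0$. \citet{BEG13} take $n\ge1$ in the definition of $T_i^*$; allowing $n=0$ can only strengthen our result. Logarithms are natural.

\subsection{Contribution and Outline}
We prove the waiting time bound from first principles, in two parts.

In Section~\ref{sec:est} we bound the error of the Good-Turing estimator directly, without showing that either the estimator or the missing mass is concentrated. When the sample size is Poisson, this error is a sum of independent centered variables, and one power series handles both tails. Returning to a fixed sample size $n$ costs a factor $e\sqrt n$ in probability. The tools are not new. The closest work is that of \citet[Section~5.2]{BBO17}, who bound the Good-Turing error in the Poisson model and remark that a fixed sample size is more laborious. \citet{ABCF19} bound the Laplace transform of the analogous error in a feature allocation model, and \citet{AJOS13} also use Poisson sampling to study estimators of Good-Turing type. The factor $e\sqrt n$ is a textbook device, see \citet[Chapter~5]{MU05}. Our observation is that a crude, distribution-free form of this computation is enough for Good-UCB, and that the union bound absorbs the factor $e\sqrt n$ with no loss in the theorem.

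Section~\ref{sec:algo} recalls the algorithm, and Section~\ref{sec:wait} proves the theorem. From \citet{BEG13} we keep the idea of examining the last request to each expert, which leads to an inequality of the form $t\le T^*+O(KS\log t)$. They apply it at an auxiliary stopping time, when all the indices have dropped below $\lambda$, and they must control how far the estimator moves in one step. We apply the usual optimism argument \citep{ACF02} to the waiting time itself, and we look at the missing mass just \emph{before} the request. This removes both the auxiliary time and the one-step estimate. Pulls in excess of an oracle are counted in a similar spirit for rotting bandits by \citet{SLCLV19}.

The appendix verifies the two classical facts on Poisson variables that we use.

\section{Analysis of the Good-UCB Algorithm}
We first treat a single expert, then define the algorithm, and finally bound its waiting time.

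\subsection{Bounding the Good-Turing Error}\label{sec:est}
Let $X_1,X_2,\dots$ be independent with law $P$ on $\X$, and let $R_n=P(A\setminus\{X_1,\dots,X_n\})$. The Good-Turing estimator of $R_n$ is
\[
\Rh_n=\frac1n\,\big|\{x\in A : x \text{ occurs exactly once in } X_1,\dots,X_n\}\big| .
\]

\begin{proposition}\label{prop:GT}
For all $n\ge1$ and $\varepsilon>0$,
\[
\P\big(|\Rh_n-R_n|>\varepsilon\big)\le 2e\sqrt n\,\exp(-n\varepsilon^2/4).
\]
\end{proposition}

\begin{proof}
Since $\Rh_n$ and $R_n$ lie in $[0,1]$, we may assume $\varepsilon\le1$. Let $N$ be a Poisson variable with mean $n$, independent of the samples, and let $N_x$ count the occurrences of $x$ in $X_1,\dots,X_N$. The $N_x$ are independent Poisson variables with means $\mu_x=nP(x)$, and $\P(N=n)\ge1/(e\sqrt n)$ (Lemma~\ref{lem:poisson} in the appendix). Set
\[
D=\sum_{x\in A}Y_x,\qquad Y_x=\1\{N_x=1\}-\mu_x\1\{N_x=0\}.
\]
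The series converges because $\sum_x|Y_x|\le N+n$, and $D=n(\Rh_n-R_n)$ on the event $\{N=n\}$.

Fix $x$, write $\mu=\mu_x$, and let $|\theta|\le1$. In the following expansion the terms linear in $\theta$ cancel:
\begin{align*}
\E e^{\theta Y_x}-1
&=\mu e^{-\mu}(e^{\theta}-1)+e^{-\mu}(e^{-\theta\mu}-1)
=e^{-\mu}\sum_{k\ge2}\frac{\theta^k}{k!}\big(\mu+(-\mu)^k\big)\\
&\le\theta^2e^{-\mu}\Big(\mu+\sum_{k\ge2}\frac{\mu^k}{k!}\Big)
=\theta^2(1-e^{-\mu})\le\theta^2\mu .
\end{align*}
The first inequality uses $|\theta|^k\le\theta^2$ and $\sum_{k\ge2}1/k!\le1$. By independence (and Fatou's lemma if $A$ is infinite), $\E e^{\theta D}\le\prod_{x\in A}e^{\theta^2\mu_x}\le e^{n\theta^2}$. Markov's inequality with $\theta=\pm\varepsilon/2$ now gives
\[
\P(N=n)\,\P\big(|\Rh_n-R_n|>\varepsilon\big)\le\P(|D|>n\varepsilon)\le2\exp(-n\varepsilon^2/4),
\]
and it remains to divide by $\P(N=n)$.
\end{proof}

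Proposition~1 of \citet{BEG13} has a constant prefactor, so it is the better bound at a fixed confidence level. Good-UCB only uses error probabilities that are polynomially small in $n$, and for these the factor $\sqrt n$ does no harm.

\subsection{The Good-UCB Index}\label{sec:algo}
Let $\Rh_{i,n}$ be the Good-Turing estimator computed from $X_{i,1},\dots,X_{i,n}$. Given a parameter $C>0$, the index of expert $i$ in round $t>K$ is
\[
B_{i,t}=\Rh_{i,n_{i,t-1}}+C\sqrt{\frac{\log(4t)}{n_{i,t-1}}} .
\]
The original algorithm also discards from $\Rh_{i,n}$ the items returned by other experts, which changes nothing under assumption (i). We denote by $T_{UCB}(\lambda)$ the waiting time of Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\caption{Good-UCB \citep{BEG13}}\label{algo}
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,K$, request each expert once.
\STATE In each round $t>K$, request an expert with the largest index $B_{i,t}$, breaking ties arbitrarily.
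\end{algorithmic}
\end{algorithm}

\subsection{Time-uniform Bound on the Waiting Time}\label{sec:wait}
We can now compare Good-UCB with the oracle at all levels $\lambda$ at once.

\begin{theorem}\label{th:main}
Assume (i), and let $c>0$, $S\ge1$ and $C\ge2\sqrt{c+2}$. With probability at least $1-\frac{K}{cS^c}$, the following holds simultaneously for all $\lambda\in(0,1)$:
\[
T_{UCB}(\lambda)\le T^*+KS\log\big(8T^*+16KS\log(KS)\big),
\qquad\text{where } T^*=T^*\Big(\lambda-\frac{2C}{\sqrt S}\Big).
\]
\end{theorem}

Theorem~2 of \citet{BEG13} is this statement for $C=(1+\sqrt2)\sqrt{c+2}$, with $T^*$ evaluated at the lower level $\lambda-3/S-2C/\sqrt S$. It follows because $1+\sqrt2\ge2$ and $T^*(\cdot)$ is nonincreasing.

\begin{proof}
If $S\le32$, then $2C/\sqrt S>1$, so $T^*=+\infty$ for every $\lambda$ and there is nothing to prove. Assume $S>32$, and let
\[
\xi=\bigg\{\forall i\in\{1,\dots,K\},\ \forall n\ge1:\ |\Rh_{i,n}-R_{i,n}|\le C\sqrt{\frac{\log(n+S)}{n}}\bigg\}.
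\]
Since $C^2/4\ge c+2$ and $2e\sqrt n\le n+e^2\le n+S$, Proposition~\ref{prop:GT} gives
\[
1-\P(\xi)\le K\sum_{n\ge1}\frac{2e\sqrt n}{(n+S)^{c+2}}
\le K\sum_{n\ge1}\frac{1}{(n+S)^{c+1}}
\le K\int_S^\infty\frac{dx}{x^{c+1}}=\frac{K}{cS^c}.
\]
The rest of the argument is deterministic. Suppose that $\xi$ holds, fix $\lambda\in(0,1)$ with $T^*<\infty$, and put $\lambda'=\lambda-2C/\sqrt S$. It suffices to prove the stated bound for every positive integer $t\le T_{UCB}(\lambda)$; this also shows that $T_{UCB}(\lambda)$ is finite.

Consider a round $u\le t$, and let $i=I_u$ and $n=n_{i,u-1}$. We claim that
\begin{equation}\label{eq:claim}
n<S\log(4t)\qquad\text{or}\qquad n<T_i^*(\lambda').
\end{equation}
Suppose that $n\ge S\log(4t)$. Then $u>n\ge S$, and $u>K$ because expert $i$ has been requested before. Hence $n_{j,u-1}+S\le4u$ for every $j$, so on $\xi$ the estimation error of each expert in round $u$ is at most the bonus in its index. As $1\le u-1<T_{UCB}(\lambda)$, some expert $j$ still has missing mass above $\lambda$. Therefore
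\[
\lambda<R_{j,n_{j,u-1}}\le B_{j,u}\le B_{i,u}\le R_{i,n}+2C\sqrt{\frac{\log(4u)}{n}}\le R_{i,n}+\frac{2C}{\sqrt S}.
\]
Thus $R_{i,n}>\lambda'$, which means that $n<T_i^*(\lambda')$ and proves \eqref{eq:claim}.

Applying \eqref{eq:claim} to the last request to expert $i$ up to round $t$, if there is one, we get $n_{i,t}\le T_i^*(\lambda')+S\log(4t)+1$. Summing over $i$ and using $1\le S\log(5/4)$ gives
\begin{equation}\label{eq:self}
t\le T^*+b\log(5t),\qquad\text{where } b=KS .
\end{equation}
Finally, since $b\ge15$ and $\log y\le y$,
\[
\log(5t)=\log(15b)+\log\frac{t}{3b}\le2\log b+\frac{t}{3b}.
\]
With \eqref{eq:self} this yields $t\le\frac32T^*+3b\log b$, and so $5t\le8T^*+16b\log b$. Inserting this in the right-hand side of \eqref{eq:self} gives the theorem.
\end{proof}

\appendix

\section{Proof of a Technical Lemma}
Both parts of the next lemma are classical, see \citet[Chapter~5]{MU05}. The notation is that of the proof of Proposition~\ref{prop:GT}.

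\begin{lemma}\label{lem:poisson}
The counts $(N_x)_{x\in\X}$ are independent Poisson variables with means $\mu_x=nP(x)$. Moreover, $\P(N=n)\ge1/(e\sqrt n)$.
\end{lemma}

\begin{proof}
For nonnegative integers $(k_x)_{x\in\X}$ with finite sum $k$,
\[
\P(\forall x,\ N_x=k_x)=\frac{e^{-n}n^k}{k!}\cdot k!\prod_x\frac{P(x)^{k_x}}{k_x!}=\prod_x\frac{e^{-\mu_x}\mu_x^{k_x}}{k_x!}.
\]
These probabilities sum to one, so they identify the law of the counts. For the second part, the trapezoidal rule underestimates the integral of a concave function, so
\[
\log n!-\tfrac12\log n\le\int_1^n\log x\,dx=n\log n-n+1 .
\]
This is the inequality $e^{-n}n^n/n!\ge1/(e\sqrt n)$.
\end{proof}

\end{document}
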